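# Locally private online change point detection: the exact exponential cost of dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online detection of a change in a regression function under $\alpha$-local differential privacy, $\alpha\le1$. The responses lie in $[-1,1]$, and the features have a fixed unknown distribution on the unit ball of $\mathbb R^d$, bounded below by a constant multiple of the uniform distribution. The change is $1$-Lipschitz, with sup-norm at least a known value $\kappa$. Berrett and Yu (2021) found the detection delay $\alpha^{-2}\kappa^{-2-2d}$, up to logarithms and factors exponential in $d$. We determine the exponential factor. As $d\to\infty$ and $\kappa\to0$, given enough pre-change data, the minimax high-probability delay carries the factor $(4+o(1))^d$ for non-interactive mechanisms and $(2e/\pi+o(1))^d$ for sequentially interactive ones. Interaction therefore gives an exponential saving, and a single broadcast achieves it. At the exponential scale, the ratio of the two delays is the square of the Cohn–Elkies sphere packing bound. Without privacy, the rate $\kappa^{-2-d}$ needs no exponential correction.

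## 1 Introduction

In online change point detection, a statistician watches a data stream and tries to raise an alarm soon after its distribution changes. Under local differential privacy (LDP), each observation is randomised by its owner before the statistician sees it. This is known to aggravate the curse of dimensionality.

Berrett and Yu (2021) quantified the effect in Lipschitz regression. They showed that the delay in detecting a jump of size $\kappa$ rises from $\kappa^{-2-d}$ to
$$N=\frac1{\alpha^2\kappa^{2+2d}},$$
up to logarithms and constants depending on $d$. A non-interactive histogram mechanism attains this rate, and they concluded that interaction is not needed.

The constants are exponential in $d$, just as the rate is. In the regime where the curse of dimensionality matters, two questions therefore remain:

- how fast the optimal delay grows with the dimension;
- whether non-interactive mechanisms are still optimal on this scale.

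The raw data are independent pairs $(X_i,Y_i)$, $i\ge1$, with regression functions $m_i(x)=\mathbb E(Y_i\mid X_i=x)$ which may change after an unknown time $\Delta$. User $i$ publishes one message, in a standard Borel space, drawn from a channel $Q_i$ satisfying
$$Q_i(S\mid x,y)\le e^\alpha Q_i(S\mid x',y')\qquad\text{for all }S,\ (x,y),\ (x',y').$$
The mechanism is *sequentially interactive* if $Q_i$ may depend on earlier messages, and *non-interactive* if it may not. In both cases we allow a public random seed, independent of the data. A *procedure* is a mechanism together with a stopping time $\widehat t$ based on the seed and the messages.

### 1.1 Summary of contributions and related literature

Write the delay as $b^dN$ times a logarithmic factor. Under the assumptions of Section 3.1, for large $d$, small $\kappa$ and sufficiently many pre-change observations, the base $b$ is as follows.

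| | base $b$ |
|---|---|
| Guarantee of Berrett and Yu, with constants tracked | no better than $8\pi e\approx68$ |
| **Optimal non-interactive procedure** | $4$ |
| **Optimal sequentially interactive procedure** | $2e/\pi\approx1.73$ |
| Two-point lower bound of Berrett and Yu | $1$ |

Firstly, we prove lower bounds that exceed the two-point bound exponentially, and we attain their bases with explicit mechanisms. Privacy thus does more than double the dimension.

Secondly, we show that interaction shortens the delay by the factor $(2\pi/e+o(1))^d$, although the jump size and smoothness are known and the design never changes. The gain comes from the absence of an upper bound on the design density. If a constant upper bound is imposed, both bases equal $2e/\pi$.

Later work on locally private change points treats networks (Li, Berrett and Yu, 2022) and parametric models (Yadav et al., 2026). Interaction is known to help in other problems, including quadratic functional estimation (Butucea, Rohde and Steinberger, 2023) and sparse mean estimation (Acharya et al., 2022). We know of no earlier determination of either base.

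Several ingredients come from elsewhere. Our mechanisms use random Fourier features (Rahimi and Recht, 2007), which Zheng, Mou and Wang (2017) and Wagner, Naamad and Mishra (2023) have used under privacy constraints. Averaging a private information bound over alternatives follows Duchi, Jordan and Wainwright (2018). The argument over disjoint time windows follows Lai (1998) and Huang and Veeravalli (2024).

Our main debt is to OpenAI (2026, Chapter 1), which proves that the sphere packing bound of Cohn and Elkies (2003) is $(\sqrt{e/(2\pi)}+o(1))^d$, as conjectured by Afkhami-Jeddi et al. (2020). The deformation of the Gaussian in Lemma 6 and the Mellin strip argument in Lemma 7 are adapted from that work. Step 1 of Lemma 8 is a weak form of known results on the $L^1$ Nikolskii constant (Dai, Gorbachev and Tikhonov, 2021; Gorbachev, 2026). We prove the versions that we need in full.

**Notation.** Let $B(x,r)$ be the closed Euclidean ball and $\mathcal X=B(0,1)$. Write $v_d$ for the volume of $\mathcal X$ and $\lambda$ for the uniform distribution on it. Recall that $\sqrt d\,v_d^{1/d}\to\sqrt{2\pi e}$. The Fourier transform is $\widehat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$, understood in the sense of distributions when necessary.

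## 2 Methodology

Our procedures combine a kernel, a privacy mechanism and a CUSUM rule. They use a small tuning constant $\delta\in(0,1/4)$, the error level $\gamma$, and the design lower bound $c_{\min}$ of Assumption 1.

**The kernels.** A *kernel* is a continuous, real, radial function $w$ with $w,\widehat w\in L^1$ and $\int w=1$. Its *cost* is
$$A(w)=v_d\|\widehat w\|_1.$$
The dilation $w_r=r^{-d}w(\cdot/r)$ has cost $r^{-d}A(w)$.

Our first kernel, $\chi$, is the convolution of the uniform density on $B(0,1/2)$ with itself. It is non-negative and supported in $B(0,1)$. Since $\widehat\chi\ge0$, we have $A(\chi)=v_d\|\chi\|_\infty=2^d$.

Our second kernel, $K$, is a signed mixture of Gaussians constructed in Lemma 6. Its negative part and its mass outside $B(0,1)$ vanish in $L^1$ as $d\to\infty$. For small $\delta$ and large $d$, the quantity $A(K)^{1/d}$ is close to $\sqrt{2e/\pi}$.

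**The privacy mechanism.**

**Definition 1 (Fourier channel).** Given a kernel $w$ and an input $(x,y)\in\mathbb R^d\times[-1,1]$, draw $\xi$ with density $|\widehat w|/\|\widehat w\|_1$ and an independent $U\sim\mathrm{Unif}[0,2\pi]$. Then draw a sign $S\in\{-1,1\}$ with conditional mean $\tanh(\alpha/2)\,y\cos(2\pi\xi\cdot x+U)$. Release $(\xi,U,S)$. The statistician forms the function
$$Z(z)=2A(w)\coth(\alpha/2)\operatorname{sgn}\{\widehat w(\xi)\}\,S\cos(2\pi\xi\cdot z+U),\qquad z\in\mathbb R^d.$$

Only $S$ depends on the input, and each of its values has conditional probability between $1/(1+e^\alpha)$ and $e^\alpha/(1+e^\alpha)$. The channel is therefore $\alpha$-LDP, and remains so after any randomised preprocessing of the input. Averaging over $S$, $U$ and $\xi$ in turn gives, for $\alpha\le1$,
$$\mathbb E\{Z(z)\mid x,y\}=v_d\,y\,w(x-z),\qquad |Z(z)|\le5A(w)/\alpha.\tag{1}$$

Let $r=(1-3\delta)\kappa$. Our non-interactive mechanisms pass each $(X_i,Y_i)$ through this channel, with $w=\chi_r$ or $w=K_r$. The interactive mechanism first learns to flatten the design.

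**Definition 2 (Two-stage mechanism).** Set
$$c=\frac{c_{\min}}4,\qquad A_0=\Big(\frac2{\delta\kappa}\Big)^d,\qquad n_0=\Big\lceil\frac{50A_0^2}{c^2\alpha^2}\log\frac{8dA_0}\gamma\Big\rceil.$$

1. Each user $i\le n_0$ passes $(X_i,1)$ through the Fourier channel with kernel $\chi_{\delta\kappa}$. The statistician computes $\widetilde p=n_0^{-1}\sum_{i\le n_0}Z_i$ and broadcasts the weight function $\omega=c/\max(c,\widetilde p)$.
2. Each user $i>n_0$ draws an independent $V_i$ with density $\chi_{\delta\kappa}$ and sets $X_i'=X_i+V_i$. The user passes $(X_i',\omega(X_i')Y_i)$ through the Fourier channel with kernel $w=K_r$.

**The change point detection method.** Let $\mathcal X_j=\{x:\|x\|^2\le1-j\kappa^2\}$, and let $\mathcal G\subset\mathcal X_2$ be a $\kappa^2$-net of $\mathcal X_2$ with $|\mathcal G|\le(3/\kappa^2)^d$. For $1\le s<t$, define
$$D_{s,t}(z)=\sqrt{\frac{s(t-s)}t}\Big\{\frac1s\sum_{i=1}^sZ_i(z)-\frac1{t-s}\sum_{i=s+1}^tZ_i(z)\Big\}.$$

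> **Algorithm 1.** Put $L=5A(w)/\alpha$ and $b_t=L\sqrt{2\log(4|\mathcal G|t^3/\gamma)}$. Return the first $t\ge2$ such that $|D_{s,t}(z)|>b_t$ for some $s<t$ and $z\in\mathcal G$.

With the two-stage mechanism, we run Algorithm 1 on the second-stage messages and add $n_0$ to its output. None of these procedures uses the value of $\Delta$.

## 3 Theory

Section 3.1 lists the assumptions. Section 3.2 gives the private upper and lower bounds, and Section 3.3 gives the non-private benchmark.

### 3.1 Assumptions

Throughout, $\alpha\in(0,1]$, $\gamma\in(0,1/4]$, and $c_{\min}\in(0,1)$ is a fixed constant.

**Assumption 1 (Setup).** The pairs $(X_i,Y_i)\in\mathcal X\times[-1,1]$ are independent. The $X_i$ share an unknown distribution $\mu\ge c_{\min}\lambda$.

**Assumption 2 (No change point).** All the $m_i$ are equal.

**Assumption 3 (One change point).** We have $m_i=m_1$ for $i\le\Delta$ and $m_i=m_1+F$ for $i>\Delta$, where $F$ is $1$-Lipschitz on $\mathcal X$ and $\|F\|_\infty\ge\kappa$.

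The last assumption is used only where stated.

**Assumption 4 (Bounded design).** We have $\mu\le c_{\max}\lambda$ for a fixed constant $c_{\max}\ge1$.

Assumption 1 is the bandwidth-free form of the design condition of Berrett and Yu (2021), specialised to bounded responses. Their lower bound also takes the domain to be a ball. They require each $m_i$ to be $C_{\rm Lip}$-Lipschitz, whereas we restrict only the change. We return to this difference after Theorem 2.

We measure delay by the high-probability criterion of their Theorem 1.

**Definition 3.** A procedure *has delay $\epsilon\in\mathbb N$ at $\Delta$* if
$$\mathbb P_\infty(\widehat t<\infty)\le\gamma\qquad\text{and}\qquad\mathbb P_\Delta(\Delta<\widehat t\le\Delta+\epsilon)\ge1-\gamma,$$
for all $\mathbb P_\infty$ satisfying Assumptions 1 and 2 and all $\mathbb P_\Delta$ satisfying Assumptions 1 and 3.

### 3.2 Optimal detection delay with privatised data

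**Theorem 1.** For every $\eta\in(0,1)$ there are positive constants $\delta,\kappa_0,d_0,C$, depending only on $\eta$ and $c_{\min}$, such that the following hold for $d\ge d_0$ and $\kappa\le\kappa_0$.

(i) With the non-interactive mechanism based on $\chi_r$, Algorithm 1 has delay
$$\epsilon=\big\lceil(4+\eta)^dN\log(\Delta/\gamma)\big\rceil$$
at every $\Delta$ such that $\Delta\ge\epsilon$.

(ii) With the two-stage mechanism, it has delay
$$\epsilon=\big\lceil(2e/\pi+\eta)^dN\log(\Delta/\gamma)\big\rceil$$
at every $\Delta$ such that $\Delta\ge n_0+\epsilon$. Moreover, $n_0\le C^d\kappa^2N\log\{1/(\kappa\gamma)\}$.

(iii) If Assumption 4 is added, the non-interactive mechanism based on $K_r$ achieves the delay in (ii) whenever $\Delta\ge\epsilon$. Here $d_0$ also depends on $c_{\max}$.

The conditions on $\Delta$ are signal-to-noise conditions. For fixed $d$ they have the same order as the condition of Berrett and Yu, and the first stage is negligible compared with the delay as $\kappa\to0$.

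For comparison, when $C_{\rm Lip}=1/2$ their proof needs cubes of side $h\le\kappa/(2\sqrt d)$. Their bound grows as the inverse square of the cell probability $h^d/v_d$, which gives the value $8\pi e$ in Section 1.1.

Our main result is that neither base in Theorem 1 can be lowered.

**Theorem 2 (Lower bounds).** For every $\eta\in(0,1)$ there are positive constants $\kappa_0,d_0$, depending only on $\eta$ and $c_{\min}$, such that the following hold for $d\ge d_0$ and $\kappa\le\kappa_0$.

(i) If a sequentially interactive procedure has delay $\epsilon$ at some $\Delta$, then
$$\epsilon\ge(2e/\pi-\eta)^dN\log(1/\gamma).$$
This holds even if it is known that $\mu=\lambda$ and $m_1=0$.

(ii) If a non-interactive procedure has delay $\epsilon$ at some $\Delta$, then
$$\epsilon\ge(4-\eta)^dN\log(1/\gamma).$$
If it has delay $\epsilon$ at every $\Delta\in\{n,\dots,2n\}$, then
$$\epsilon\ge\min\big\{\sqrt n,\ (4-\eta)^dN\log(n/\gamma)\big\}.$$
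Both bounds hold even if every $m_i$ is known to be $1/2$-Lipschitz.

Let $\epsilon_{\rm NI}$ and $\epsilon_{\rm SI}$ be the smallest delays at $\Delta$ among non-interactive and sequentially interactive procedures. Suppose that $d\to\infty$ and $\kappa\to0$, with $\Delta\ge\kappa^{-d}N\log(\Delta/\gamma)$ and $\log\log\Delta=o(d)$. Theorems 1 and 2 then give
$$\Big\{\frac{\epsilon_{\rm NI}}{N\log(1/\gamma)}\Big\}^{1/d}\to4,\qquad\Big\{\frac{\epsilon_{\rm SI}}{N\log(1/\gamma)}\Big\}^{1/d}\to\frac{2e}\pi.$$

Since $\kappa_0$ does not depend on $d$, the gap can be a power of the delay itself. Fix $\alpha$, $\gamma$ and a small $\kappa$, and let $\Delta$ grow exponentially in $d$ with a large enough base. Then $\epsilon_{\rm NI}\ge\epsilon_{\rm SI}^{1+a}$ for some $a=a(\kappa)>0$ and all large $d$.

The separation also holds under the smoothness condition of Berrett and Yu with $C_{\rm Lip}=1/2$, because Theorem 1 and Theorem 2(ii) both apply to that class. There the non-interactive base is exactly $4$ and the interactive base is at most $2e/\pi$. We do not claim that the latter is sharp for this smaller class.

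We now outline the proof of Theorem 2. Place a bump $f$ at a random location. By Plancherel's identity, the average information in one private message is controlled by $\|\widehat f\|_\infty^2$. For the usual cone, this recovers the two-point bound. However, small oscillating corrections to the cone can reduce its entire Fourier transform by the factor $(\pi/(2e)+o(1))^{d/2}$ while keeping it Lipschitz. This proves (i).

For (ii), we also add design mass around the bump. The added mass amplifies the oscillations and improves the reduction to $(1/2+o(1))^d$. A non-interactive mechanism must fix its channels without knowing where this mass lies. An interactive one can find it before the change and weight it down, as in Definition 2.

### 3.3 Optimal detection delay with non-private data

**Theorem 3.** Suppose that the raw data are observed. For every $\eta\in(0,1)$ there are positive constants $\kappa_0,d_0$, depending only on $\eta$ and $c_{\min}$, such that the following holds for $d\ge d_0$ and $\kappa\le\kappa_0$. Some stopping time has delay
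$$\epsilon=\big\lceil(1+\eta)^d\kappa^{-2-d}\log(\Delta/\gamma)\big\rceil$$
at every $\Delta$ such that $\Delta\ge\epsilon$. No stopping time has delay below $\frac14\kappa^{-2-d}\log(1/\gamma)$ at any $\Delta$.

Each additional dimension therefore multiplies the delay by approximately

- $1/\kappa$ without privacy;
- $2e/(\pi\kappa^2)$ with privacy and interaction;
- $4/\kappa^2$ with privacy and no interaction.

## 4 Conclusions

For bounded responses and small Lipschitz changes on the unit ball, we have found the exponential dependence on dimension of the minimax private delay, with and without interaction. Both the histogram guarantee and the two-point lower bound are exponentially far from the truth.

The results are asymptotic in $d$, and we have not optimised $d_0$, $\kappa_0$, the length of the first stage or the computational cost. The domain matters: a corner of a cube keeps only a fraction $2^{-d}$ of a small ball, so the bases for a cube may differ. The exact interactive base also remains open when the Lipschitz condition is placed on each regression function separately.

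## A Proofs of main results

We use two geometric facts. First, every point of $\mathcal X$ is within $3\kappa^2$ of $\mathcal G$. Second, if $h\ge0$ is radial and supported in $B(0,\kappa)$, then
$$\int_{\mathcal X_j}h(x-z)\,dx\ge\frac12\int h\qquad\text{for }z\in\mathcal X_{j+1},\ j=0,1.\tag{2}$$
Indeed, $z+u\in\mathcal X_j$ whenever $\|u\|\le\kappa$ and $u\cdot z\le0$.

### Proof of Theorem 1

**Step 1: reduction to a mean shift.** Take $\kappa_0\le\delta/3$. Under Assumption 3, let $x_0$ maximise $|F|$. By symmetry, assume that $F(x_0)=\kappa'\ge\kappa$. Choose $z\in\mathcal G$ with $\|z-x_0\|\le\delta\kappa$. The Lipschitz condition gives
$$F\ge\kappa'-(1-\delta)\kappa\ge\delta\kappa'\qquad\text{on }\mathcal X\cap B(z,r+\delta\kappa).\tag{3}$$

We show below that the mean of $Z_i(z)$ increases at the change by at least $\vartheta=c_{\min}\delta\kappa/16$. In case (ii) this holds conditionally on the first stage, outside an event of probability at most $\gamma/2$.

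Granting this, apply Lemma 4, conditionally on the first stage in case (ii). It controls false alarms, and it gives delay $\epsilon$ under the stated conditions on $\Delta$, provided that
$$\epsilon\ge C_{\delta,c_{\min}}\{\kappa^dA(w)\}^2N\log(\Delta/\gamma).$$
Its requirement $\Delta\ge\kappa^{-2d}$ follows from $\Delta\ge\epsilon$. Now
$$\kappa^dA(\chi_r)=\{2/(1-3\delta)\}^d,\qquad\kappa^dA(K_r)=(1-3\delta)^{-d}A(K).$$
By Lemma 6, the claimed delays follow on taking $\delta$ small and then $d$ large. The bound on $n_0$ is immediate from its definition.

**Step 2: the non-interactive mechanisms.** By (1), the mean shift equals $v_d\int F(x)w(x-z)\,\mu(dx)$. For $w=\chi_r$, it is at least $c_{\min}\delta\kappa/2$ by (2) and (3).

For $w=K_r$, write $K_r=w^{+}+w^{\circ}$, where $w^{+}=\max(K_r,0)\mathbf 1_{B(0,r)}$. Lemma 6 gives $\zeta_d:=\|w^\circ\|_1\to0$. Hence $\int w^+\ge1-\zeta_d$, and $\|K_r\|_1\le2$ for large $d$. Under Assumption 4, the shift is at least
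$$\kappa'\{\delta c_{\min}(1-\zeta_d)/2-c_{\max}\zeta_d\},$$
which exceeds $\vartheta$ for large $d$.

**Step 3: the two-stage mechanism.** The perturbed feature $X'$ has Lebesgue density $p/v_d$, where
$$p(x)=v_d\int\chi_{\delta\kappa}(x-u)\,\mu(du).$$
We have $p\le A_0$ everywhere, and (2) gives $p\ge2c$ on $\mathcal X_1$.

Let $\mathcal B=\{x:|\widetilde p(x)-p(x)|>c\}$. By (1) and Hoeffding's inequality, for each $x\in\mathbb R^d$,
$$\mathbb P(x\in\mathcal B)\le2\exp\Big(-\frac{n_0c^2\alpha^2}{50A_0^2}\Big)\le\frac\gamma{4dA_0}.$$
The point $z$ is not random. Fubini's theorem and Markov's inequality therefore show that, with probability at least $1-\gamma/2$,
$$\int_{\mathcal B}|K_r(x-z)|\,dx\le\frac1{dA_0}.\tag{4}$$

Outside $\mathcal B$ we have $p\le2\max(c,\widetilde p)$, so $\omega p\le2c$. On $\mathcal X_1\setminus\mathcal B$ we also have $\max(c,\widetilde p)\le3p/2$, so $\omega p\ge2c/3$. On $\mathcal B$ we use $0\le\omega p\le A_0$.

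If $w^+(X'-z)>0$, then $\|X-z\|\le r+\delta\kappa$, so (3) applies to $X$. On the event (4), the conditional mean shift is thus
$$\begin{aligned}
v_d\,\mathbb E\{F(X)\omega(X')K_r(X'-z)\}
&\ge\kappa'\int\{\delta w^+(x-z)-|w^\circ(x-z)|\}\,\omega(x)p(x)\,dx\\
&\ge\kappa'\Big\{\frac{2c\delta}3\Big(\frac{1-\zeta_d}2-\frac1d\Big)-2c\zeta_d-\frac1d\Big\}.
\end{aligned}$$
The second inequality uses (2) and (4). For large $d$ the last expression is at least $c\delta\kappa/4=\vartheta$. ∎

### Proof of Theorem 2

We use the following consequence of data processing. If $P(E)\ge3/4$ and $P'(E)\le b\le1/4$, then
$$\mathrm{KL}(P\|P')\ge\tfrac34\log(1/b)-\log2\ge\tfrac14\log(1/b).\tag{5}$$

**Step 1: the family of distributions.** Let $f:\mathbb R^d\to[-2,2]$ be $1$-Lipschitz with $f(0)\ge1$, and let $\rho\ge1$ be bounded and measurable. For $z\in\mathcal X$, define
$$F_z(x)=\kappa f\Big(\frac{x-z}\kappa\Big),\qquad\mu_z(dx)=\frac1{c_z}\,\rho\Big(\frac{x-z}\kappa\Big)\lambda(dx),\tag{6}$$
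where $c_z\ge1$ is the normalising constant. Each $F_z$ is an admissible change in Assumption 3. We take $\kappa\le1/2$ and responses in $\{-1,1\}$, so that their conditional laws are determined by the regression functions. Put
$$\bar I=\frac{4e}N\Big(\frac{\|\widehat{f\rho}\|_\infty}{v_d}\Big)^2.$$

**Step 2: sequentially interactive mechanisms.** Take $f$ from Lemma 7, $\rho=1$ and $m_1=0$. Let $P_\infty$ and $P_z$ be the laws of the seed and the first $\Delta+\epsilon$ messages, under no change and under the change $F_z$ at $\Delta$, respectively.

The law $P_\infty$ does not depend on $z$. The chain rule, Fubini's theorem and Lemma 5, applied to each history-dependent channel $Q_i$, give
$$\int\mathrm{KL}(P_\infty\|P_z)\,\lambda(dz)\le\sum_{i=\Delta+1}^{\Delta+\epsilon}\mathbb E_\infty\int I(Q_i,z)\,\lambda(dz)\le\epsilon\bar I.$$
Applying (5) to the event $\{\widehat t>\Delta+\epsilon\}$ yields $\epsilon\ge\log(1/\gamma)/(4\bar I)$. Lemma 7, with $\eta/2$ in place of $\eta$, proves (i) for large $d$.

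**Step 3: non-interactive mechanisms.** Take $f$, $\rho$ and $C$ from Lemma 8, again with $\eta/2$ in place of $\eta$. Then $c_z\le1+(C\kappa)^d$. Hence $\mu_z\ge c_{\min}\lambda$ when $\kappa\le1/(2C)$ and $d$ is large. Let the regression function be $-F_z/2$ before the change and $F_z/2$ after it. Both are $1/2$-Lipschitz.

Suppose that the procedure has delay $\epsilon$ at times $\Delta_1,\dots,\Delta_J$, spaced at least $\epsilon$ apart. Draw $k$ uniformly from $\{1,\dots,J\}$ and, independently, $z\sim\lambda$. Consider the joint law of $k$, $z$, the seed and the first $\Delta_k+\epsilon$ messages, with design $\mu_z$. Call this law $P$ when the change occurs at $\Delta_k$, and $P'$ when the regression function stays at $-F_z/2$.

Given $k$, $z$ and the seed, the messages are independent, and their channels do not depend on $z$. Lemma 5 therefore gives $\mathrm{KL}(P\|P')\le\epsilon\bar I$.

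The event $\{\Delta_k<\widehat t\le\Delta_k+\epsilon\}$ has $P$-probability at least $1-\gamma$. The windows are disjoint, so its $P'$-probability is at most $\gamma/J$. By (5),
$$\epsilon\ge\frac{\log(J/\gamma)}{4\bar I}.$$
The case $J=1$ proves the first claim of (ii). For the second, use the times $n,n+\epsilon,n+2\epsilon,\dots$ that lie in $[n,2n]$. Either $\epsilon>\sqrt n$, or $J\ge\sqrt n$ and so $\log(J/\gamma)\ge\frac12\log(n/\gamma)$. The numerical constants are absorbed for large $d$. ∎

### Proof of Theorem 3

For each $z\in\mathcal G$, consider the subsequence of responses with $X_i\in B(z,r)$. Run the CUSUM rule on it with $L=1$, indexing time by position in the subsequence. Stop at the first alarm from any $z$.

Given which features fall in $B(z,r)$, these responses are independent with means $\mathbb E\{m_i(X)\mid X\in B(z,r)\}$. The proof of Lemma 4 therefore applies, conditionally for each $z$. At the point $z$ in (3), the mean shifts by at least $\delta\kappa$.

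Let $k=\lceil100(\delta\kappa)^{-2}\log(\Delta/\gamma)\rceil$. By (2), $\mu\{B(z,r)\}\ge c_{\min}r^d/2$. For small $\delta$ and large $d$, the stated $\epsilon$ satisfies $\epsilon c_{\min}r^d/2\ge2k$. By the Chernoff bound, each of the periods $[1,\Delta]$ and $(\Delta,\Delta+\epsilon]$ contains at least $k$ visits to $B(z,r)$, except with probability at most $e^{-k/4}\le\gamma/4$. Lemma 4 now gives the upper bound.

For the lower bound, take $\mu=\lambda$, responses in $\{-1,1\}$, $m_1=0$ and $F(x)=(\kappa-\|x\|)_+$. The divergence of a post-change observation from a pre-change one is at most $\int F^2d\lambda\le\kappa^{2+d}$. Apply (5) to $\{\widehat t\le\Delta+\epsilon\}$. ∎

## B Auxiliary lemmas

### B.1 Concentration and information bounds

**Lemma 4.** Suppose that, for each $z\in\mathcal G$, the variables $Z_i(z)$, $i\ge1$, are independent and bounded by $L$ in absolute value. The following hold on an event of probability at least $1-\gamma/2$.

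(a) No alarm is raised while all the means remain constant in $i$.

(b) Suppose that, for some $z$, the mean has a single jump of size at least $\vartheta$ after index $s$. If $\kappa\le1/3$, $\Delta\ge\kappa^{-2d}$ and $100L^2\vartheta^{-2}\log(\Delta/\gamma)\le k\le s\le\Delta$, then an alarm is raised by index $s+k$.

*Proof.* The squared coefficients of $D_{s,t}(z)$ sum to one. Hoeffding's inequality gives
$$\mathbb P\{|D_{s,t}(z)-\mathbb ED_{s,t}(z)|>b_t\}\le\frac\gamma{2|\mathcal G|t^3}.$$
The sum of these bounds over $z$, $s<t$ and $t\ge2$ is below $\gamma/2$, which proves (a).

In (b), we have $|\mathcal G|\le\kappa^{-3d}\le\Delta^{3/2}$, so $b_{s+k}^2\le10L^2\log(\Delta/\gamma)$. Hence $|\mathbb ED_{s,s+k}(z)|\ge\vartheta\sqrt{k/2}>2b_{s+k}$. ∎

**Lemma 5.** In the setting of (6), consider for each $z$ two laws on $\mathcal X\times\{-1,1\}$ with design $\mu_z$, whose regression functions differ by $F_z$. For an $\alpha$-LDP channel $Q$, let $I(Q,z)$ be the larger of the two Kullback–Leibler divergences between the output laws. Then $\int I(Q,z)\,\lambda(dz)\le\bar I$.

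*Proof.* Let $R=Q(\cdot\mid0,1)$. The channel has jointly measurable densities $q(o\mid x,y)\in[e^{-\alpha},e^\alpha]$ with respect to $R$. Put
$$g_o(x)=\tfrac12\{q(o\mid x,1)-q(o\mid x,-1)\}\mathbf 1_{\mathcal X}(x).$$
Then $|g_o|\le\sinh\alpha\le2\alpha$, so $\|g_o\|_2^2\le4\alpha^2v_d$.

The two output densities are at least $e^{-1}$ and differ by $\int g_oF_z\,d\mu_z$. Bounding each divergence by the corresponding $\chi^2$-divergence, and using $c_z\ge1$, we obtain
$$I(Q,z)\le\frac{e\kappa^2}{v_d^2}\int\Big\{\int g_o(x)\,(f\rho)\Big(\frac{x-z}\kappa\Big)dx\Big\}^2R(do).$$
By Plancherel's identity, the integral of the squared term over $z\in\mathbb R^d$ is at most $\kappa^{2d}\|\widehat{f\rho}\|_\infty^2\|g_o\|_2^2$. The result follows because $\lambda(dz)\le dz/v_d$. ∎

### B.2 Fourier constructions

The next two lemmas rely on the integral form of Wallis' product,
$$\int_0^\infty\frac{1-e^{-b}}{b(e^b+1)}\,db=\log\frac\pi2.\tag{7}$$

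**Lemma 6 (The signed kernel).** For each $\delta\in(0,1/4)$ there are kernels $K=K_{d,\delta}$ such that, as $d\to\infty$,
$$\|K-\max(K,0)\mathbf 1_{B(0,1)}\|_1\to0,\qquad A(K)^{1/d}\to a_\delta.$$
The limits satisfy $a_\delta\to\sqrt{2e/\pi}$ as $\delta\to0$.

*Proof.* **Step 1: a self-dual Gaussian mixture.** Define a finite positive measure $\Pi$ on $\mathbb R$ by
$$\int h\,d\Pi=(1-\delta)\,d\int_\delta^{1/\delta}\frac{h(b/d)+e^{-b}h(-b/d)}{2b^2(e^b+1)}\,db.$$
The number $\beta_\delta=\int a\,\Pi(da)$ does not depend on $d$. By (7), it tends to $\frac12\log(\pi/2)$ as $\delta\to0$. Let
$$\nu=e^{\Pi(\mathbb R)}\sum_{k\ge0}\frac{(-\Pi)^{*k}}{k!},\qquad G_a(x)=e^{-ad}\exp(-\pi e^{-2a}\|x\|^2),\qquad W=\int G_a\,\nu(da).$$
The signed measure $\nu$ has total mass one, and $|\nu|$ has all exponential moments. Thus $W$ is continuous, radial and integrable, with $\int W=1$.

Consider the operation that multiplies a measure by $e^{-ad}$ and then reflects it through the origin. It respects convolution and fixes $\Pi$, so it fixes $\nu$. Since $\widehat G_a=e^{-ad}G_{-a}$, it follows that $\widehat W=W$.

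**Step 2: the transform of the log-radius.** We have
$$\phi(t):=\int W(x)\|x\|^{it}dx=\phi_0(t)\exp\Big\{\int(1-e^{ita})\,\Pi(da)\Big\},\qquad\phi_0(t)=\pi^{-it/2}\frac{\Gamma((d+it)/2)}{\Gamma(d/2)}.$$
The product formula for the Gamma function gives
$$-\log|\phi_0(t)|=\frac12\sum_{k\ge0}\log\Big(1+\frac{t^2}{(d+2k)^2}\Big)=\int_0^\infty(1-\cos ta)\frac{e^{-da}}{a(1-e^{-2a})}\,da.\tag{8}$$
The definition of $\Pi$ gives
$$\int(1-\cos ta)\,\Pi(da)\le(1-\delta)\int_0^\infty(1-\cos ta)\frac{e^{-da}}{2a^2}\,da.$$
Since $1-e^{-2a}\le2a$, we conclude that $|\phi|\le|\phi_0|^\delta$. Keeping the first $d$ terms of the sum in (8), we find for $\delta d\ge2$ that
$$|\phi(t\sqrt d)|\le\{1+t^2/(9d)\}^{-\delta d/2}\le(1+\delta t^2/18)^{-1}.\tag{9}$$

**Step 3: concentration.** Put $u_d=\frac12\log\{d/(2\pi)\}-\beta_\delta$. Let $q_d$ be the signed density of $\sqrt d(\log\|x\|-u_d)$ under $W(x)\,dx$. Its characteristic function is $\Phi_d(t)=e^{-it\sqrt d\,u_d}\phi(t\sqrt d)$. Writing $\psi$ for the digamma function, we have
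$$(\log\Phi_d)'(0)=\frac{i\sqrt d}2\{\psi(d/2)-\log(d/2)\}\to0$$
and
$$(\log\Phi_d)''(t)=-\frac d4\psi'\Big(\frac{d+it\sqrt d}2\Big)+d\int a^2e^{it\sqrt d\,a}\,\Pi(da).$$
The second derivative is bounded uniformly in $d$ and $t$, because $|\psi'(x+iy)|\le\psi'(x)$ for $x>0$. It converges pointwise to $-\sigma^2$, where
$$\sigma^2=\frac12-\frac{1-\delta}2\int_\delta^{1/\delta}e^{-b}\,db>0.$$

Hence $\Phi_d$ and $\Phi_d'$ converge pointwise to $e^{-\sigma^2t^2/2}$ and its derivative. By (9), both are dominated by a multiple of $(1+|t|)^{-1}$, so both converge in $L^2$.

Let $q$ be the centred normal density with variance $\sigma^2$. Plancherel's identity gives $\int(1+y^2)|q_d(y)-q(y)|^2dy\to0$. By the Cauchy–Schwarz inequality, $q_d\to q$ in $L^1$.

Set $R=e^{u_d+\delta}$ and $K(x)=R^dW(Rx)$. Since $W$ is radial, the $L^1$ convergence proves the first claim and shows that $\|W\|_1\to1$. Finally, self-duality gives $A(K)=v_dR^d\|W\|_1$. Thus $a_\delta=e^{1/2+\delta-\beta_\delta}$, which tends to $\sqrt{2e/\pi}$. ∎

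**Lemma 7 (A bump with a small Fourier transform).** For every $\eta\in(0,1)$ and all large $d$, there is a $1$-Lipschitz function $f:\mathbb R^d\to[-2,2]$ with $f(0)=1$ and
$$\|\widehat f\|_\infty\le v_d\,(2e/\pi-\eta)^{-d/2}.$$

*Proof.* Fix $\eta'>0$. Put $\Lambda=\{(1+\eta')\pi/\sqrt d\}^d$ and $h(x)=(1-\|x\|)_+$. We first find $\theta\in(0,1/2]$, depending only on $\eta'$, such that for large $d$ and every Schwartz function $w$,
$$\Big|\int hw\Big|\le\|w\|_1^{1-\theta}\,(\Lambda\|\widehat w\|_1)^\theta.\tag{10}$$

**Step 1: boundary estimates on a strip.** For $0\le\Re s<1$, let
$$M(s)=\int w(x)\|x\|^{-ds}dx,\qquad M_1(s)=\frac{1-s}{1+s}M(s).$$
Subtracting $w(0)$ on the unit ball shows that $M(s)-w(0)v_d/(1-s)$ extends boundedly and continuously to $0\le\Re s\le1$. Hence $M_1$ is bounded and continuous on this closed strip, and analytic inside it. On the left edge, $|M_1|\le\|w\|_1$.

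Write $k=d/2$. For $0<\Re s<1$, the Fourier transform of the Riesz kernel gives
$$M(s)=\pi^{ds-k}\frac{\Gamma(k(1-s))}{\Gamma(ks)}\int\widehat w(\xi)\|\xi\|^{-d(1-s)}d\xi.$$
Letting $s\to1+iy$ and using $|2+iy|\ge|1+iy|$, we obtain
$$|M_1(1+iy)|\le\pi^k\|\widehat w\|_1\frac{|\Gamma(1+iky)|}{|\Gamma(1+k+iky)|}.$$
Stirling's formula states that, uniformly for $\Re u\ge0$,
$$\log|\Gamma(1+u)|=\Re(u\log u-u)+\tfrac12\log|1+u|+O(1).$$
Therefore, for an absolute constant $C_0\ge1$,
$$|M_1(1+iy)|\le C_0\|\widehat w\|_1(2\pi/d)^ke^{-k\ell(y)},\qquad\ell(y)=\int_0^1\log|a+iy|\,da.$$

**Step 2: the interior estimate.** Seen from $\theta+it$, harmonic measure on the right edge has density $\theta P_\theta(y-t)$, where
$$P_\theta(y)=\frac{\sin\pi\theta}{2\theta(\cosh\pi y+\cos\pi\theta)}$$
is a probability density. The function $P_\theta$ decreases with $|y|$ and $\ell$ increases with $|y|$. Thus $\int P_\theta(y-t)\ell(y)\,dy\ge\int P_\theta\ell$ for every $t$. The Poisson inequality for $\log|M_1|$ now gives
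$$|M_1(\theta+it)|\le C_0\|w\|_1^{1-\theta}\Big\{\|\widehat w\|_1(2\pi/d)^k\exp\Big(-k\int P_\theta\ell\Big)\Big\}^\theta.\tag{11}$$

As $\theta\to0$, dominated convergence gives $\int P_\theta\ell\to\int P_0\ell$. Here $P_0(y)=\frac\pi4\operatorname{sech}^2(\pi y/2)$ is the logistic density, with characteristic function $b/\sinh b$. Using
$$\log|a+iy|=\int_0^\infty\frac{e^{-b}-e^{-ab}\cos by}b\,db$$
and (7), we find
$$\int P_0\ell=\int_0^\infty\Big(e^{-b}-\frac{1-e^{-b}}{\sinh b}\Big)\frac{db}b=-\log\frac\pi2.$$
We may therefore fix $\theta$ so small that the expression in braces in (11) is at most $\Lambda\|\widehat w\|_1$.

On $\Re s=\theta$ we have $|M|\le3|M_1|$. Mellin inversion gives
$$h(x)=\frac1{2\pi i}\int_{\Re u=\theta d}\frac{\|x\|^{-u}}{u(u+1)}\,du,\qquad x\ne0,$$
so $|\int hw|\le(2\theta d)^{-1}\sup_t|M(\theta+it)|$. This proves (10) once $2\theta d\ge3C_0$.

**Step 3: duality and smoothing.** Let $\tau=d^{-2}$. By (10) and the weighted AM–GM inequality,
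$$\Big|\int hw\Big|\le\tau\|w\|_1+\tau^{-1/\theta}\Lambda\|\widehat w\|_1.$$
Apply the Hahn–Banach theorem to the subspace $\{(w,\widehat w)\}$ of $L^1\oplus L^1$. It gives a decomposition $h=u_0+f_0$ with
$$\|u_0\|_\infty\le\tau,\qquad\|\widehat f_0\|_\infty\le d^{2/\theta}\Lambda.$$
Taking real parts preserves both bounds.

Let $f_1=f_0*\varphi$, where $\varphi$ is the centred Gaussian density with covariance $d^{-2}I_d$. Its derivative in any unit direction has $L^1$ norm at most $d$, so $u_0*\varphi$ is $(1/d)$-Lipschitz. Consequently $f_1$ is $(1+1/d)$-Lipschitz, and
$$|f_1|\le1+d^{-2},\qquad f_1(0)\ge1-d^{-1/2}-d^{-2}.$$

Set $f(x)=f_1(s_dx)/f_1(0)$, where $s_d=f_1(0)/(1+1/d)\to1$. Then $f$ is $1$-Lipschitz, $f(0)=1$, and $|f|\le2$ for large $d$. Moreover,
$$\|\widehat f\|_\infty\le e^{o(d)}\Lambda=v_d\big\{(1+\eta')\sqrt{\pi/(2e)}+o(1)\big\}^d.$$
It remains to take $\eta'$ small enough. ∎

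**Lemma 8 (A bump masked by the design).** For every $\eta\in(0,1)$ there is $C\ge1$ such that the following holds for all large $d$. There are a $1$-Lipschitz function $f:\mathbb R^d\to[-2,2]$ with $f(0)\ge1$ and a bounded measurable function $\rho\ge1$ satisfying
$$\int(\rho-1)\le C^dv_d,\qquad\|\widehat{f\rho}\|_\infty\le v_d\,(4-\eta)^{-d/2}.$$

*Proof.* Fix $\delta\in(0,1/4)$, to be chosen at the end. The constants $C_1,C_2,C_3$ depend only on $\delta$.

**Step 1: a Nikolskii inequality.** Let $w$ be smooth and compactly supported in the open unit ball. For a unit vector $u$, let $\phi_u(s)$ be the integral of $w$ over the hyperplane $x\cdot u=s$. Then $\phi_u$ is supported in $(-1,1)$, and $\widehat\phi_u(t)=\widehat w(tu)$.

The monic Chebyshev polynomial $P$ of degree $d-1$ is bounded by $2^{2-d}$ on $[-1,1]$. Integrating by parts and using Fourier inversion,
$$(d-1)!\,\Big|\int w\Big|=\Big|\int_{-1}^1P\,\phi_u^{(d-1)}\Big|\le2^{3-d}(2\pi)^{d-1}\int_{\mathbb R}|t|^{d-1}|\widehat w(tu)|\,dt.$$
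The average of the last integral over $u$ is $2\|\widehat w\|_1/(dv_d)$. Hence
$$\Big|\int w\Big|\le\Lambda_d\|\widehat w\|_1,\qquad\Lambda_d=\frac{8\pi^{d-1}}{d!\,v_d}=O(\sqrt d)\,2^{-d}v_d.$$

**Step 2: a function that is constant on a ball.** By Step 1, the Hahn–Banach theorem and a dilation, there is a real tempered distribution $T$ that equals $1$ on the open ball of radius $1+2\delta$ and satisfies $\|\widehat T\|_\infty\le(1+2\delta)^d\Lambda_d$.

Let $\varphi$ be the probability density proportional to $(\delta/2-\|x\|)_+$, and let $H=T*\varphi*\varphi$. We have
$$\int(1+2\pi\|\xi\|)|\widehat\varphi(\xi)|^2d\xi\le\|\varphi\|_2^2+\|\varphi\|_2\|\nabla\varphi\|_2\le\frac{(d+1)^2(1+2/\delta)(2/\delta)^d}{v_d}.$$
It follows that $H$ is continuously differentiable, and that
$$H=1\text{ on }B(0,1+\delta),\qquad|H|+\|\nabla H\|\le C_1^d,\qquad\|\widehat H\|_\infty\le(1+2\delta)^d\Lambda_d.$$

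Let $E(x)=2\exp\{\delta d(4-\|x\|^2)\}$. Since $\|\widehat E\|_1=E(0)$, we obtain
$$\|\widehat{EH}\|_\infty\le2e^{4\delta d}(1+2\delta)^d\Lambda_d.\tag{12}$$

**Step 3: factorising $EH$.** For $\tau>0$, define
$$S=\frac E{\tau+E},\qquad f(x)=\Big(1-\frac{\|x\|}{1+\delta}\Big)_++\tau S(x)H(x).$$
Since $S(1-S)\le\sqrt{E/\tau}$, we have
$$\tau\|\nabla S(x)\|\le2\delta d\,\|x\|\sqrt{\tau E(x)}\le C_2^d\sqrt\tau.$$
Choose $\tau=C_3^{-d}$, with $C_3$ so large that both the sup-norm and the Lipschitz constant of $\tau SH$ are at most $\delta/(1+\delta)$. Then $f$ is $1$-Lipschitz, $|f|\le2$ and $f(0)\ge1$.

Define $\rho=E/f$ on $B(0,1+\delta)$, and $\rho=1+E/\tau$ elsewhere. In both regions $f\rho=EH$. On the ball we have $\tau S\le f\le2\le E$, so $1\le\rho\le1+E/\tau$ everywhere. Hence
$$\int(\rho-1)\le\frac{2e^{4\delta d}}\tau\Big(\frac\pi{\delta d}\Big)^{d/2}\le C^dv_d.$$
For $\delta$ small enough in terms of $\eta$, the Fourier bound follows from (12). ∎
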